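# An approximation scheme for multi-armed bandit processes with multiple active actions: stable projects of bounded depth and unit resource consumption

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the allocation of capacity to independent projects that can be operated in several modes and may terminate while they wait. We assume that a passive project earns nothing and either keeps its state or terminates (stability), that every active action consumes one unit of capacity, and that a project can be activated at most $L$ times. For fixed $L$ and $\varepsilon>0$, we give a randomized polynomial-time policy that earns at least a fraction $1-\varepsilon$ of the optimal adaptive value. Rewards may have either sign, termination probabilities may depend on the project and its state, and the capacity and discount factor are part of the input. The proof shows that joint optimization is needed only during an initial phase whose length is bounded in terms of $L$ and $\varepsilon$. Afterwards, a two-step scheme with independent operational plans suffices. If stability or unit consumption is dropped, approximation within some constant factor is NP-hard, already for $L=1$ and $L=2$, respectively.

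**Keywords:** Multi-armed bandit processes; Restless bandits; Approximation schemes; Abandonment; Scheduling with testing

## 1 Introduction

In many allocation problems, the decision-maker must choose both which projects receive resources and how these projects are operated. A patient can be tested or treated, and a machine can be inspected or replaced. A project that is kept waiting may be lost, together with everything already invested in it.

Sieb (2012) models this situation by partially observable projects with the actions wait, test and intervene. He calls a project *stable* if waiting leaves its belief state unchanged unless the project terminates. His two-step scheme first fixes an operational plan for each project and then allocates capacity by an index. He derives monotonicity properties of the resulting heuristic, but no bound on its distance from the optimum.

This distance can be large. Without waiting costs, the index of a project whose plan is to intervene at once equals its reward per resource unit, however likely the project is to terminate. Take one unit of capacity, a discount factor close to 1, a durable project worth slightly more than 1, and a project worth 1 that is about to terminate. The index rule then earns about half of the optimum.

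We show that the joint operational and allocation problem can be solved to any fixed relative accuracy in polynomial time (Theorem 5.2). We require stability, unit resource consumption, no waiting costs, and a fixed bound $L$ on the number of activations of a project. Within this class, the projects are arbitrary Markov decision processes. For Sieb's projects, the bound $L$ can be replaced by a bound on certain reward ratios (Corollary 5.1).

The result rests on a structural statement about the two-step scheme (Theorem 5.1). If the operational plans also specify when to act, and are chosen by one linear program, then a simple queue can do the allocation. For large capacity this is nearly optimal from the start. For any capacity it is nearly optimal after a bounded number of jointly optimized periods.

The main difficulty comes from projects that have been started. After an expensive test, the remaining value of a project can exceed the net value of the whole system by an arbitrary factor. Such a project cannot be discarded even with small probability, and a delay of one period may be too costly. We therefore charge every additional delay to waiting losses that the reference solution already incurs, and show that these total at most $L$ times its value.

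Finally, neither stability nor unit consumption can be dropped (Theorems 5.3 and 5.4). The second of these hardness results holds within Sieb's own model.

**Outline.** Section 2 reviews earlier work and Section 3 states the model. Section 4 constructs the operational plans and the allocation rule. Section 5 contains the structural theorem, the approximation scheme and the hardness results.

**Notation.** We write $z^+=\max\{z,0\}$. Intervals of time consist of integers. The input consists of rational numbers and has length $n$. Policies may toss coins of rational bias.

## 2 Related Literature

**Multi-armed bandit processes**

An index rule is optimal if there is one unit of capacity and one active action, and passive projects are frozen (Gittins, 1979). With several active actions, this requires an additional condition (Whittle, 1980; Glazebrook, 1982). Termination while waiting makes a project restless in the sense of Whittle (1988), and general restless problems are PSPACE-hard (Papadimitriou and Tsitsiklis, 1999). Glazebrook and Minty (2009) study general resource requirements.

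Policies based on relaxations are asymptotically optimal under suitable conditions when the capacity grows with the number of projects (Weber and Weiss, 1990; Brown and Smith, 2020). Constant-factor guarantees are known for special restless projects (Guha et al., 2010) and for frozen projects with several actions (Ma, 2018; Chawla et al., 2025). Approximation schemes exist for certain probing problems (Fu et al., 2018) and for Pandora's problem with nonobligatory inspection (Beyhaghi and Cai, 2023; Fu et al., 2023). In those problems, alternatives do not perish.

**Scheduling of impatient jobs**

Glazebrook et al. (2004), Argon et al. (2008) and Sun et al. (2018) give structural results and heuristics for impatient jobs and triage. The closest published guarantees concern jobs that are selected once by a single server. For unit service times and geometric lifetimes, Cygan et al. (2013) obtain a factor 0.709 and show that the natural linear relaxation has a constant gap. Segev (2024) gives a quasi-polynomial-time approximation scheme for the same problem. For general service times and lifetimes, Xu et al. (2026) obtain a factor of about 0.316.

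The problem of Cygan et al. is the case $L=C=\beta=1$ of our model with constant termination probabilities. Our subject is the case $L\ge2$, in which projects reveal information, offer choices, incur sunk costs, and can be interrupted and resumed. We know of no earlier approximation scheme for this case.

We borrow several standard tools. Lemma 4.1 is a form of potential-based reward shaping (Ng et al., 1999). The choice of the switching time uses the shifting idea of Hochbaum and Maass (1985). The initial phase is computed by a variant of the sparse sampling of Kearns et al. (2002). The complementary sizes in Theorem 5.4 follow an idea of Woeginger (1997).

## 3 The model

**Projects**

There are projects $b\in B=\{1,\dots,M\}$ and periods $t=0,1,\dots$. Project $b$ has a finite state set $X^b$, an initial state $o^b\in X^b$, and an additional absorbing state $\dagger$ that represents termination.

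In state $x\in X^b$, the decision-maker either waits or selects an active action from a finite set $A(x)$. Waiting yields no reward. Action $a\in A(x)$ yields $r(x,a)\in\mathbb R$ and leads to $y\in(X^b\setminus\{o^b\})\cup\{\dagger\}$ with probability $p(y|x,a)$. States are observed, and the projects move independently given the actions. A project is *fresh* in $o^b$ and *started* in the other states of $X^b$.

Unless stated otherwise, we assume the following.

**(A1) Stability.** A waiting project either keeps its state or terminates. The termination probability is $\varpi(x)$ for a started project in state $x$, and $\varpi^b_t$ for a fresh project in period $t$. The input lists $\varpi_0^b,\dots,\varpi_\tau^b$, and $\varpi_t^b=\varpi_\tau^b$ for $t\ge\tau$.

**(A2) Unit consumption.** Each active action consumes one of the $C\ge1$ slots available in a period.

**(A3) Bounded depth.** From any state, every sequence of activations reaches $\dagger$ within $L$ steps.

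Rewards are discounted to period 0 with a factor $\beta\in(0,1]$. Let $V$ be the optimal expected total reward over all nonanticipating policies.

A policy can imitate another policy while replacing a project by a *simulated copy*: it draws the transitions of that project itself and leaves the real project alone.

From period $\tau$ on, a period without activations can also be simulated in no time. One declares each project terminated with its termination probability, and stops for good with probability $1-\beta$. This preserves the expected reward. Hence there is an optimal policy $\pi^*$ that activates nothing from period $\Theta:=\tau+ML$ on.

**Wait, test and intervene**

A project of Sieb (2012) has $N$ hidden stages, the last of which is observed termination. A test has a constant reward, may change the stage, and produces one of $N$ observations. An intervention has a stage-dependent reward and ends the project.

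Suppose that the project is stable, has no waiting costs, and may be tested at most $L-1$ times. Its histories of test results then form a state set of size at most $N^L$ that satisfies (A1) and (A3). We omit Sieb's penalty for deviating from a prescribed operational plan, so the plans are optimized too. A prescribed plan is the special case $|A(x)|\le1$.

## 4 Optimization

### 4.1 Operational planning

Define the *stand-alone value* by $W(\dagger)=0$ and

$$W(x)=\max\Big\{0,\ \max_{a\in A(x)}\Big[r(x,a)+\beta\sum_y p(y|x,a)W(y)\Big]\Big\}.$$

It is attained by the *stand-alone plan*, which activates the project in at most $L$ consecutive periods. In particular, $W(o^b)\le V$. For started states, put $\gamma(x)=\beta(1-\varpi(x))$.

Consider any nonanticipating control of the projects, with or without the capacity constraint. Let $x_t^b$ be the state of $b$ in period $t$, and let $\sigma^b$ be the period of its first activation. Define

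$$g_t=\beta^t\sum_b W(o^b)\,\mathbb P(\sigma^b=t),$$

$$\ell_t=\beta^t\sum_b\mathbb E\big[(1-\gamma(x_t^b))W(x_t^b);\ b\text{ is started and waits in period }t\big].$$

We call $G=\sum_t g_t$ the *gross gain* and $\Lambda=\sum_t\ell_t$ the *waiting loss*.

**Lemma 4.1.** *A project that is in state $x$ in period $t$ earns at most $\beta^tW(x)$ from then on, in conditional expectation. The expected total reward is at most $G-\Lambda$.*

*Proof.* The accumulated discounted reward of $b$ plus $\beta^tW(x_t^b)$ is a supermartingale. This gives the first claim.

Let $\Phi_t$ be the sum of $\beta^tW(x_t^b)$ over the started projects, and let $r_t$ be the total reward in period $t$. The definitions give

$$\mathbb E[\beta^tr_t+\Phi_{t+1}-\Phi_t]\le g_t-\ell_t .$$

Sum over $t$, and use $\Phi_0=0$ and $\Phi_t\ge0$. □

To bound $G$, consider the auxiliary problem in which the first activation of $b$ pays $W(o^b)$ and ends the project. Let $Z_t(F)$ be its optimal value, discounted to period 0, if $F$ is the set of fresh projects in period $t$. Any feasible policy can be imitated in the auxiliary problem by simulating the started projects. Its gross gain from $F$ is therefore at most $Z_t(F)$.

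**Lemma 4.2.**

*(i) $Z_0(B)\le LV$. In particular, $\pi^*$ satisfies $\Lambda\le G\le LV$.*

*(ii) Let $F'$ be the fresh set in period $t+1$ after any given decision in period $t$ with fresh set $F$. Then*

$$\mathbb E Z_{t+1}(F')\le Z_t(F),\qquad \mathbb E\big[Z_{t+1}(F')^2\big]\le (Z_t(F)+V)^2 .$$

*Proof.* (i) Draw $j$ uniformly from $\{0,\dots,L-1\}$ and imitate an optimal auxiliary policy. If it selects a project in a period congruent to $j$ modulo $L$, run the stand-alone plan of that project. If it selects a project in another period, ignore that project from then on. This respects the capacity and earns $Z_0(B)/L$. The bound on $\Lambda$ follows from Lemma 4.1 and $V\ge0$.

(ii) The first inequality holds because the auxiliary policy may wait and may ignore projects.

For the second, let $z_b\le V$ be the expected contribution of $b$ under an optimal auxiliary policy for $F'$. Replacing $b$ by a simulated copy shows

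$$0\le Z_{t+1}(F')-Z_{t+1}(F'\setminus\{b\})\le z_b .$$

The survival indicators are independent. The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) thus gives

$$\operatorname{Var}Z_{t+1}(F')\le\mathbb E\sum_b z_b^2\le V\,\mathbb EZ_{t+1}(F').$$

Together with the first inequality, this proves the second. □

A *timetable* is a randomized rule that operates one project on the basis of its own history. Let $F$ be a set of projects that are fresh in period $T$, and let $H\ge0$. Define $U_T^H(F)$ as the largest expected total reward of timetables for $F$ such that

- first activations lie in $[T+H,\Theta)$, and all activations precede $\Theta+L$;
- the expected number of activations in each period is at most $C$.

This is the usual relaxation with one capacity constraint per period. It is a linear program of polynomial size in the state–action frequencies, and its value is nonnegative and increasing in $F$.

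**Lemma 4.3.** *Suppose that the fresh set under $\pi^*$ in period $T$ is $F$. Then the conditional expected reward from the projects that $\pi^*$ starts in period $T+H$ or later is at most $U_T^H(F)$. Moreover, for any $F$, optimal timetables satisfy $\Lambda\le G\le L\,U_T^H(F)$.*

*Proof.* For $b\in F$, imitate $\pi^*$ with all other projects simulated. Never activate $b$ if $\pi^*$ would start it before $T+H$. These timetables are feasible and earn the stated reward.

For the second claim, modify each optimal timetable as follows. With probability $1/L$, keep its starting time and then follow the stand-alone plan. Otherwise do nothing. The expected load in period $t$ is at most $1/L$ times the expected number of original starts in $(t-L,t]$, and hence at most $C$. The reward is $G/L$, so $G\le L\,U_T^H(F)$. Lemma 4.1 gives $\Lambda\le G$. □

### 4.2 Capacity allocation

Independent timetables respect the capacity only on average. We resolve their conflicts by a queue, which we first analyze on its own.

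Give each project a random *itinerary*, that is, an increasing sequence $u_1<u_2<\cdots$ of at most $L$ release periods. Activation $k$ becomes *due* in the first period $t\ge u_k$ before which its predecessors have been executed.

In each period, slots are offered one at a time to projects with a due activation. Such a project either uses the slot or is withdrawn for good, in which case the slot is offered again. A project uses at most one slot per period. The period ends when $C$ slots are used or no candidate is left. The order of the offers and the withdrawals are arbitrary.

**Lemma 4.4.** *Fix $L$ and $\eta\in(0,1)$. There is a bounded function $\Delta(C)$, with $\Delta(C)\to0$ as $C\to\infty$, for which the following holds.*

*Suppose that the itineraries of the projects other than $b$ are independent and have, in total, at most $(1-\eta)C$ expected releases in each period. Then for each $u$ there is a function $D^b(u)$ of these itineraries with $\mathbb ED^b(u)\le\Delta(C)$. Whatever the itinerary of $b$, an activation of $b$ released in period $u$ is offered a slot by period $u+D^b(u)$, unless $b$ has been withdrawn.*

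*Proof.* Call a finite set $I$ of periods *overloaded* if the other projects have more than $(1-\eta/2)C|I|$ releases in $I$. Each project contributes at most $L$ releases, so the Chernoff bound gives

$$\mathbb P(I\text{ is overloaded})\le e^{-cC|I|},\qquad c=\eta^2/(8L).\tag{1}$$

Let $N_t$ be the total number of releases in period $t$. Let $Q_t$ be the backlog at the end of $t$: the number of released but unexecuted activations of projects that have not been withdrawn. Call a period *full* if $C$ slots are used.

In a period that is not full, every project with a due activation is served or withdrawn, so its own backlog does not grow. Hence

$$Q_t\le Q_{t-1}+N_t-C\ \text{ if $t$ is full},\qquad Q_t\le\min\{Q_{t-1},CL\}\ \text{ otherwise}.\tag{2}$$

Suppose the activation is offered a slot in period $u+d$ with $d\ge1$. Put $t=u+d-1$. The backlog is positive throughout $[u,t]$.

*A bound for every $C$.* Let $a\le u$ be minimal such that all periods of $[a,u)$ are full, and put $I=[a,t]$. Then $Q_{a-1}\le CL$. Every period of $[u,t]$ that is not full executes an earlier activation of $b$, so there are fewer than $L$ such periods. By (2),

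$$0<Q_t\le CL+\sum_{s\in I}N_s-C(|I|-L).$$

The other projects thus have more than $C|I|-3CL$ releases in $I$. Either $|I|<6L/\eta$ or $I$ is overloaded. Consequently,

$$d\le D_1:=\frac{6L}{\eta}+\sum_{\text{intervals }I\ni u}|I|\,\mathbf 1\{I\text{ is overloaded}\}.$$

By (1), $\mathbb ED_1\le 6L/\eta+\sum_{j\ge1}j^2e^{-cj}$.

*A bound for $C\ge2/\eta$.* Now let $a\le u$ be minimal such that the backlog is positive throughout $[a,t]$. Let $I$ be the set of full periods in $[a,t]$. By (2), we have $a\in I$ and $\sum_{s\in I}(N_s-C)>0$. Project $b$ has at most $|I|\le\eta C|I|/2$ releases in $I$, so $I$ is overloaded.

Any $L$ consecutive periods of $[a,t]$ include a full one. Otherwise, a project with positive backlog after the last of them would have been served in all $L$, and would have no activation left.

It follows that $d\le L|I|$, that $I$ meets $(u-L,u]$, and that consecutive elements of $I$ differ by at most $L$. At most $jL^j$ sets of size $j$ have the last two properties. Let $D_2$ be the sum of $L|I|$ over all overloaded sets with these two properties. Then $d\le D_2$, and by (1)

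$$\mathbb ED_2\le L\sum_{j\ge1}j^2(Le^{-cC})^j\longrightarrow0\quad\text{as }C\to\infty .$$

Take $D^b(u)=\min\{D_1,D_2\}$ if $C\ge2/\eta$, and $D^b(u)=D_1$ otherwise. □

We now turn optimal timetables into a feasible policy, which we call a *two-step policy*.

**Proposition 4.1.** *For every $L$ and $\varepsilon\in(0,1)$ there are positive integers $C_0$ and $H$ with the following property. Given $T$ and $F$, a polynomial-time feasible policy that operates $F$ from period $T$ on earns at least*

*(i) $(1-\varepsilon)U_T^0(F)$ if $C\ge C_0$;*

*(ii) $(1-\varepsilon)U_T^H(F)$ for every $C$.*

*Proof.* Shift time so that $T=0$. Let $U$ be the relevant value of the relaxation, and fix optimal timetables.

*Parameters.* Put $\eta=\varepsilon/4$. We use a threshold $h$ and, for each project, an independent shift $\rho$.

- In case (i), put $h=\rho=0$. Choose $C_0$ such that $\Delta(C)\le\varepsilon/(4L)$ for all $C\ge C_0$.
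- In case (ii), choose an integer $h\ge\max\{1,\,4L\sup_C\Delta(C)/\varepsilon\}$. Put $m=\lceil Lh/\eta\rceil$ and $H=2m$. Draw $\rho$ uniformly from $[m,2m)$.

In both cases,

$$\rho\ge h,\qquad \frac{\Delta(C)}{h+1}\le\frac{\varepsilon}{4L}.\tag{3}$$

*Paths.* By (A1), a waiting project reveals nothing but its termination. A timetable can therefore decide in advance how long it will wait. On reaching the state $x_k$ that precedes activation $k$, it draws a waiting time $w_k\in\mathbb N_0\cup\{\infty\}$ and an action $a_k$.

Call $x_1,w_1,a_1,x_2,\dots$, generated with terminations during waiting suppressed, the *path* of the project. It ends at $\dagger$ or at an infinite waiting time. The planned activation periods are $t_1=w_1$ and $t_k=t_{k-1}+1+w_k$.

Let $S_k(w)$ be the probability of surviving the first $w$ waiting periods before activation $k$. Put $\varphi_k(w)=\beta^wS_k(w)$. This function is nonincreasing, and it equals $\gamma(x_k)^w$ for $k\ge2$.

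*The policy.* Discard each project independently with probability $2\eta$. For the others, follow the path and release the activations at

$$u_1=w_1-\rho,\qquad u_k=u_{k-1}+1+w_k\mathbf 1\{w_k>h\}\quad(k\ge2).$$

Thus the start is moved to an earlier period, and short waiting times are removed. Note that $u_1\ge0$.

Run the queue. Offer slots first to projects that were active in the preceding period, and otherwise in a fixed order. Do not check whether a waiting project is alive until it is offered a slot.

Let $s_k$ be the period of the offer for activation $k$. Put $s_0=-1$ and $w_k'=s_k-s_{k-1}-1$. If the project is alive, execute $a_k$ with probability $\min\{1,\varphi_k(w_k)/\varphi_k(w_k')\}$. Otherwise withdraw the project.

Given all information used so far, the activation is executed with probability

$$q_k=\beta^{-w_k'}\min\{\varphi_k(w_k),\varphi_k(w_k')\}\le S_k(w_k).\tag{4}$$

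*The load.* By (4), the process can be generated from independent paths and independent uniform variables $\xi_k$ on $[0,1]$. An offered activation is executed if $\xi_k\le q_k$. In the timetable, activation $k$ takes place if $\xi_i\le S_i(w_i)$ for all $i\le k$.

Let the itinerary of a retained project consist of the release periods of the activations that take place in its timetable. The itineraries are independent and contain all executed activations. An offer outside an itinerary leads to a withdrawal and uses no slot.

In case (i), the expected number of releases per period is at most $(1-2\eta)C$.

In case (ii), we have $u_k=t_k-e_k-\rho$, where $e_k\in[0,Lh]$ is determined by the path. A release in period $u$ requires $t_k\in[u+m,u+2m+Lh)$ and one particular value of $\rho$. The expected number of releases in $u$ is therefore at most

$$(1-2\eta)\,\frac{m+Lh}{m}\,C\le(1-\eta)C.$$

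Fix a retained project $b$, and apply Lemma 4.4 with all release periods of its path as its itinerary. The delays $d_k=s_k-u_k$ satisfy $d_k\le D^b(u_k)$.

*The reward.* Let $Y_k$ be the expected reward of the timetable from activation $k$ on, given the path up to $a_k$ and given that this activation takes place. We discount $Y_k$ to the period of that activation. Terms beyond the end of the path are zero. Then

$$Y_k=r(x_k,a_k)+\beta\,\mathbb E\big[\varphi_{k+1}(w_{k+1})Y_{k+1}\mid\text{path up to }a_k\big]\le W(x_k).$$

The timetable earns $R=\mathbb E[\varphi_1(w_1)Y_1]$.

Let $E_k$ be the event that the policy executes activation $k$, and let $E_0$ be the sure event. By (4),

$$\mathbb E[\mathbf 1_{E_k}\beta^{s_k}Y_k]=\mathbb E\big[\mathbf 1_{E_{k-1}}\beta^{s_{k-1}+1}\min\{\varphi_k(w_k),\varphi_k(w_k')\}\,Y_k\big].$$

Insert the recursion for $Y_k$ on the left and sum over $k$. The expected reward $R'$ of $b$ under the policy then satisfies

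$$R-R'=\sum_k\mathbb E\Big[\mathbf 1_{E_{k-1}}\beta^{s_{k-1}+1}\big(\varphi_k(w_k)-\varphi_k(w_k')\big)^+Y_k\Big].\tag{5}$$

Put $\psi_1=\varphi_1(w_1)$, and $\psi_k=1-\gamma(x_k)^{w_k}$ for $k\ge2$. We claim that

$$\big(\varphi_k(w_k)-\varphi_k(w_k')\big)^+\le\psi_k\,\frac{d_k}{h+1}.\tag{6}$$

There are three cases.

- Let $k=1$. Then $w_1'>w_1$ requires $d_1>\rho\ge h$, and the left side never exceeds $\psi_1$.
- Let $k\ge2$ and $w_k\le h$. The activation is due in period $s_{k-1}+1$ and has priority. At most $C$ projects have priority, so $w_k'=0$ and the left side vanishes.
- Let $k\ge2$ and $w_k\ge h+1$. Then $w_k'\le w_k+d_k$. The differences $\gamma^i-\gamma^{i+1}$ are nonincreasing in $i$, so $\gamma^w-\gamma^{w+d}\le(d/w)(1-\gamma^w)$.

Condition on the path and shift of $b$, and on all random variables of the other projects. By (4), the conditional expectation of $\mathbf 1_{E_{k-1}}\beta^{s_{k-1}+1}$ is at most $\prod_{i<k}\beta\varphi_i(w_i)$. Each $D^b(u)$ is independent of the path and shift of $b$. Hence (5), (6) and $Y_k\le W(x_k)$ give

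$$R-R'\le\frac{\Delta(C)}{h+1}\sum_k\mathbb E\Big[\psi_kW(x_k)\prod_{i<k}\beta\varphi_i(w_i)\Big].$$

The term $k=1$ is the gross gain of the timetable. A term $k\ge2$ is its waiting loss during a finite planned wait before activation $k$.

Sum over the projects, and use Lemma 4.3 and (3). The policy earns at least

$$(1-2\eta)\Big(U-\frac{\varepsilon}{4L}\cdot2LU\Big)=(1-\varepsilon/2)^2\,U\ge(1-\varepsilon)U.\qquad\square$$

## 5 Structural results

Fix $L$ and $\varepsilon\in(0,1)$, and take $C_0$ and $H$ from Proposition 4.1.

### 5.1 Near-optimality of the two-step scheme after a bounded initial phase

In the *$T$-period problem*, the projects are controlled in periods $0,\dots,T-1$. In period $T$, the started projects are abandoned and the terminal reward $(1-\varepsilon)U_T^H(F)$ is paid, where $F$ is the fresh set. Let $J^T$ be the optimal value.

By Proposition 4.1, any policy for this problem can be continued by a two-step policy that really earns the terminal reward. It remains to show that some bounded $T$ loses little.

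**Theorem 5.1.** *Assume (A1)–(A3). Put $K=\lceil3L^2/\varepsilon\rceil$ and $T_0=H(5L)^K$.*

*(i) If $C\ge C_0$, a two-step policy started in period 0 earns at least $(1-\varepsilon)V$.*

*(ii) For every $C$, there is $T\in[1,T_0]$ with $J^T\ge(1-(L+1)\varepsilon)V$.*

*Proof.* Lemma 4.3 gives $V\le U_0^0(B)$, so (i) follows from Proposition 4.1.

For (ii), let $g_t$ and $\ell_t$ refer to $\pi^*$. Fix $s\ge1$ and put $T=(L+1)s$. We construct a policy for the $T$-period problem.

Follow $\pi^*$ before period $s$. At most $Cs$ projects are then started. Divide them into $s$ batches of size at most $C$. Put into the first batch all started projects that $\pi^*$ would activate in period $s$. Give the batches consecutive blocks of $L$ periods, beginning in period $s$, and run the stand-alone plans. Start no further project.

We compare this policy with $\pi^*$ on three groups of projects.

*Projects that $\pi^*$ starts before $s$.* Suppose that such a project is in state $x$ in period $s$. Under $\pi^*$ it earns at most $\beta^sW(x)$ from then on. In the first batch it earns exactly this amount. In a later batch it earns at least

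$$\beta^s\gamma(x)^{Ls}W(x)\ge\beta^sW(x)-Ls\,\beta^s(1-\gamma(x))W(x).$$

Every project in a later batch waits in period $s$ under $\pi^*$. The expected loss on this group is therefore at most $Ls\,\ell_s$.

*Projects that $\pi^*$ starts in $[s,T+H)$.* By Lemma 4.1, they earn at most $\sum_{s\le t<T+H}g_t$ under $\pi^*$.

*Projects that $\pi^*$ starts later.* Let $R\le G\le LV$ be their expected reward. Couple the two policies by drawing the lifetimes of fresh projects in advance. Our fresh set in period $T$ then contains that of $\pi^*$. By Lemma 4.3, our expected terminal reward is at least $(1-\varepsilon)R\ge R-\varepsilon LV$.

Altogether,

$$J^{(L+1)s}\ge V-\varepsilon LV-Ls\,\ell_s-\sum_{s\le t<(L+1)s+H}g_t.\tag{7}$$

It remains to choose $s$. Lemma 4.2 gives $\sum_t(g_t+2L\ell_t)\le3L^2V$. Put $s_k=H(5L)^k$. For some $k<K$,

$$\sum_{s_k\le t<s_{k+1}}(g_t+2L\ell_t)\le\varepsilon V .$$

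Choose $s\in[s_k,2s_k)$ with minimal $\ell_s$. Then

$$Ls\,\ell_s\le2L\sum_{s_k\le t<2s_k}\ell_t,\qquad (L+1)s+H\le(2L+3)s_k\le s_{k+1}\le T_0 .$$

The last two terms of (7) therefore amount to at most $\varepsilon V$. □

### 5.2 The approximation scheme

**Theorem 5.2.** *Assume (A1)–(A3). For every fixed $L$ and $\varepsilon\in(0,1)$, there is a randomized policy that runs in time polynomial in $n$, always respects the capacity, and has expected total reward at least $(1-\varepsilon)V$.*

*Proof.* It suffices to achieve $(1-(L+2)\varepsilon)V$ and then rescale $\varepsilon$. By Theorem 5.1(i), we may assume $C<C_0$.

Fix $T\le T_0$. A state of the $T$-period problem is a pair $(y,F)$, where $y$ lists the started projects and their states. There are at most $\bar A=(n+1)^C$ joint decisions in each state.

Given a decision $\mathbf a$, the successors $y'$ and $F'$ are independent. There are at most $(n+1)^{CT_0}$ possible values of $y'$, and their probabilities can be computed. Write $J_t(y,F)$ for the value function and $J_t(y,F,\mathbf a)$ for the value of decision $\mathbf a$.

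We first show that

$$0\le J_t(y,F)-J_t(y,\emptyset)\le Z_t(F).\tag{8}$$

The lower bound holds because $F$ can be ignored. For the upper bound, take an optimal policy from $(y,F)$. Its reward from the projects in $y$ is at most $J_t(y,\emptyset)$, since $F$ can be simulated. Now continue it by the two-step policy. Its reward from $F$, including the terminal reward, is at most the gross gain of the continued policy from $F$. That gain is at most $Z_t(F)$.

*The estimator.* Rare transitions of started projects can have very large effects. We therefore enumerate $y'$ and sample only $F'$.

Compute $\hat J_T=J_T$ by linear programming. For $t<T$ and each decision $\mathbf a$, draw $m$ independent copies $F_1',\dots,F_m'$ of $F'$. With $r(\mathbf a)$ denoting the total reward of the decision, put

$$\hat J_t(y,F,\mathbf a)=\beta^tr(\mathbf a)+\frac1m\sum_{i=1}^m\sum_{y'}\mathbb P(y')\,\hat J_{t+1}(y',F_i'),$$

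and $\hat J_t(y,F)=\max_{\mathbf a}\hat J_t(y,F,\mathbf a)$. Every recursive call uses new random numbers.

Let $f(F')=\sum_{y'}\mathbb P(y')J_{t+1}(y',F')$. By (8) and Lemma 4.2,

$$\operatorname{Var}f(F')\le\mathbb E\big[(f(F')-f(\emptyset))^2\big]\le(Z_t(F)+V)^2 .$$

The sample mean of $f$ thus has expected absolute error at most $(Z_t(F)+V)/\sqrt m$.

Define $e_T=0$ and $e_t=\bar A(m^{-1/2}+e_{t+1})$. Bound the maximum error over decisions by the sum of the errors, and use $\mathbb EZ_{t+1}(F')\le Z_t(F)$. Backward induction gives

$$\mathbb E\max_{\mathbf a}\big|\hat J_t(y,F,\mathbf a)-J_t(y,F,\mathbf a)\big|\le e_t\,(Z_t(F)+V).\tag{9}$$

Moreover, $e_t\le\bar e:=T_0\bar A^{T_0}/\sqrt m$.

*The policy.* Estimate $J^T$ for each $T\in[1,T_0]$, and choose the $T$ with the largest estimate. In each period $t<T$, compute new estimates and take the decision with the largest one. In period $T$, switch to the two-step policy.

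Under any policy, Lemma 4.2 gives $\mathbb EZ_t(F_t)\le LV$, where $F_t$ is the fresh set in period $t$. By (9), the choice of $T$ loses at most $2T_0\bar e(L+1)V$ in expectation against $\max_TJ^T$. Each of the at most $T_0$ decisions loses at most $2\bar e(L+1)V$ against the Bellman maximum.

Choose $m$ such that $4T_0\bar e(L+1)\le\varepsilon$. By Theorem 5.1(ii), the expected reward is at least $(1-(L+2)\varepsilon)V$.

The numbers $C_0$ and $T_0$ are constants. Hence $m$ is polynomial in $n$, and the recursion has constant depth and polynomial branching. □

For Sieb's projects, a limit on the number of tests is not needed if tests are not too cheap and the projects are not too close to breaking even.

**Corollary 5.1.** *Consider stable wait–test–intervene projects with $\beta<1$, unit consumption, and no waiting costs or penalties. For each fixed $\varepsilon$, a randomized polynomial-time policy earns at least $(1-\varepsilon)V$ in each of the following cases.*

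*(i) The number of tests per project is bounded by a constant.*

*(ii) The number of tests is unlimited, and $0<R^b\le\Gamma\min\{\kappa^b,W^b\}$ for a constant $\Gamma$ and every $b$. Here $R^b$ is the largest intervention reward, $\kappa^b$ is the cost of a test, and $W^b$ is the optimal value of project $b$ on its own.*

*Proof.* Case (i) follows from Theorem 5.2 and the embedding in Section 3.

For (ii), take an optimal policy. Let $\alpha^b=\mathbb E\beta^{\sigma^b}$, and let $\nu^b$ be the expected discounted number of tests of $b$. The expected net reward of $b$ is nonnegative, since otherwise a simulated copy would do better. Hence $\kappa^b\nu^b\le R^b\alpha^b$, and so $\nu^b\le\Gamma\alpha^b$.

Replace $b$ by a simulated copy just before its $L$-th test. The expected discount factor at that test, counted as zero if it does not occur, is at most $\nu^b/L$. Writing $V_L$ for the optimum with at most $L-1$ tests per project, we get

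$$V-V_L\le\sum_b\frac{R^b\nu^b}{L}\le\frac{\Gamma^2}{L}\sum_bW^b\alpha^b.\tag{10}$$

Apply (10) to a single project with $L_1=\lceil2\Gamma^2\rceil$. Its stand-alone value at depth $L_1$ is at least $W^b/2$. Lemma 4.2(i), applied at depth $L_1$, therefore gives $\sum_bW^b\alpha^b\le2L_1V$.

By (10), a constant $L\ge4\Gamma^2L_1/\varepsilon$ ensures $V_L\ge(1-\varepsilon/2)V$. Now apply case (i) with accuracy $\varepsilon/2$. □

### 5.3 Hardness without stability or unit consumption

Assumption (A1) allows arbitrary lifetime distributions for fresh projects, but no advance information about a lifetime. One period of warning already rules out an approximation scheme.

**Theorem 5.3.** *Suppose that a waiting project may announce that it will terminate at the end of the current period. Then there is $\varepsilon_0>0$ such that it is NP-hard to approximate $V$ with relative error $\varepsilon_0$, even for $L=C=\beta=1$.*

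*Proof.* The vertex cover number $k$ of a cubic graph is NP-hard to approximate within some constant factor greater than 1 (Alimonti and Kann, 2000). Let the graph have edges $1,\dots,m$. It has $2m/3$ vertices, and $k\ge m/3$. Fix a small rational constant $q>0$, and put $v=1+q^{-2}$.

There are $2m$ *fillers* of reward 1, which terminate at the end of period $2m-1$. Each vertex is a project of reward $v$.

At the start of period $2e-1$, each remaining endpoint of edge $e$ independently gives a warning with probability $q$. It then terminates unless it is served in that period. Vertices do not terminate otherwise.

Put $\mathrm{cost}=2m+2vm/3-V$. We show that

$$k\le\mathrm{cost}\le(1+3q)k.\tag{11}$$

For the upper bound, fix a minimum vertex cover. If both endpoints of $e$ remain in period $2e-2$, serve one that lies in the cover. In period $2e-1$, serve the remaining endpoint if it gives a warning. Use all other periods before $2m$ for fillers, and serve the remaining vertices afterwards. No vertex is lost, and at most $k+qm$ fillers are displaced in expectation.

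For the lower bound, take any policy. Let $X$ be the number of vertices served or lost before period $2m$, and let $X'$ be the number lost. Let $Y$ be the number of edges $e$ whose endpoints both remain at the start of period $2e-1$.

The vertices counted by $X$, together with one endpoint of each edge counted by $Y$, form a vertex cover. Thus $X+Y\ge k$. Each edge counted by $Y$ produces two warnings, and hence a loss, with probability $q^2$. Therefore

$$\mathrm{cost}\ge\mathbb E[X+(v-1)X']\ge\mathbb E[X+Y]\ge k$$

for an optimal policy, which proves (11).

Finally, $V\le(6+2v)k$. Choose $q$ and then $\varepsilon_0$ small enough. By (11), an approximation of $V$ then yields an approximation of $k$ within the NP-hard factor. □

**Theorem 5.4.** *Suppose that the resource consumptions of tests and interventions may depend on the project. Then there is $\varepsilon_0>0$ such that it is NP-hard to approximate $V$ with relative error $\varepsilon_0$. This holds for stable, deterministic wait–test–intervene projects without waiting costs, with $L=2$ and no termination while waiting.*

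*Proof.* We use the following result of Petrank (1994) on three-dimensional matching. Let $\mathcal S$ be a family of three-element subsets of $\{1,\dots,3q\}$, and let $\nu$ be the largest number of disjoint members. For some $\delta>0$, it is NP-hard to distinguish $\nu=q$ from $\nu\le(1-\delta)q$. We may assume that $|\mathcal S|\ge q$ and that $q$ is large.

*The instance.* Put $\beta=1-1/q$, $K=2^{3q+3}$ and $\alpha(S)=\sum_{e\in S}2^e$. The capacity is $25K$. There is one project for each element and one for each set.

| Project | Weight $\omega$ | Test consumption | Intervention consumption |
|---|---|---|---|
| element $e$ | 1 | $K+2^e$ | $4K-2^e$ |
| set $S$ | 13 | $22K-\alpha(S)$ | $13K+\alpha(S)$ |

Each project begins in stage 1. A test costs $13q$ and moves it to stage 2. An intervention pays 0 in stage 1 and $(13q+\omega)/\beta$ in stage 2.

A test in period $t$ followed by an intervention in period $t+1$ yields $\beta^t\omega$. Every other use of a project yields at most 0, so we may restrict attention to schedules of this form.

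Let $P(t)$ be the total weight of the projects tested before period $t$. The value of a schedule is $\sum_{t\ge1}(1-\beta)\beta^{t-1}P(t)$. Define

$$P^\circ(t)=13\min\{|\mathcal S|,t/2\}+3\min\{q,t/2\},$$

and let $V^\circ$ be the same sum with $P^\circ$ in place of $P$. Since $P^\circ(t)\le8t$, we have $V^\circ\le8q$.

*The case $\nu=q$.* Process each set of a perfect packing together with its three elements, using two periods per set. Both periods are exactly filled. Process the remaining sets afterwards. Then $P\ge P^\circ$, so $V\ge V^\circ$.

*An upper bound.* The consumptions imply the following facts.

- A period contains at most one activation of a set.
- A period with the test of a set contains no intervention on an element.
- A period with the intervention on a set contains at most three interventions on elements.
- Any other period contains at most six interventions on elements.

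Suppose that the intervention on $S$ shares its period with the interventions on three elements, which form a set $S'$. That period forces $\alpha(S)\le\alpha(S')$. The preceding period contains all four tests and forces $\alpha(S')\le\alpha(S)$. Hence $S'=S$. Sets for which this happens are disjoint, so there are at most $\nu$ of them.

Let $j\le(t+1)/2$ be the number of sets tested before $t$. Counting interventions in periods $0,\dots,t$ gives

$$P(t)\le13j+2j+\min\{j,\nu\}+6(t+1-2j)\le8t+8-(t/2-\nu)^+ .$$

For $t\le2q$, we have $P^\circ(t)=8t$ and $(1-\beta)\beta^{t-1}\ge1/(16q)$. For $t>2q$, we have $P(t)\le13j+3q\le P^\circ(t)+8$. Consequently,

$$V\le V^\circ+8-\frac1{16q}\sum_{t\le2q}(t/2-\nu)^+\le V^\circ+8-\frac{(q-\nu)^2}{16q}.$$

If $\nu\le(1-\delta)q$, then $V\le V^\circ+8-\delta^2q/16$. Since $V^\circ\le8q$, the two cases differ by a constant factor for large $q$. □

In both constructions, $V\ge1$, the rewards are polynomially bounded, and only polynomially many periods matter. A policy can thus be evaluated by simulation. Hence Theorem 5.2 extends to neither setting unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

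## 6 Conclusion

For stable projects of bounded depth with unit consumption and no waiting costs, the operational and allocation decisions can be optimized jointly to any fixed accuracy in polynomial time. After a bounded initial phase, independent timetables and a queue suffice. Advance warnings, or project-specific consumptions, make the problem hard to approximate.

The scheme is a complexity result and is not meant for direct use: the exponent of its running time is exponential in a polynomial of $L/\varepsilon$. It does not cover waiting costs, and it covers unbounded depth only under the conditions of Corollary 5.1(ii).
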